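# How Metric Entropy Controls the Correlation Function of a Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hebiri and Lederer measure the correlations in a design matrix in two ways: by metric entropy, and by a correlation function that counts the vectors needed to enclose the columns. We ask how the two measures are related. First, we bound the logarithm of the correlation function by the logarithm of the rank plus a multiple of an average of the entropy. The bound is sharp on the polynomial entropy classes used in Lasso theory. We then show that the Lasso tuning parameter given by the correlation function is too large by at most the fourth root of the rank, and that this loss occurs. We also obtain exact limits for clustered designs and a tuning parameter for heavy-tailed, dependent noise.

## 1 Introduction

Correlated variables allow the Lasso to be tuned below the universal level. To quantify this effect, Hebiri and Lederer [HL13] use the metric entropy of the design, following [vdGL13], and a correlation function of their own. They treat the two measures separately. To our knowledge, it has not been asked whether a design that is highly correlated in the first sense is also highly correlated in the second.

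We begin with the framework. We observe $Y=X\beta_0+\sigma\epsilon$, where $X\in\mathbb R^{n\times p}$ has rank $r$ and columns $X^{(j)}$ of Euclidean norm $\sqrt n$. Except in Theorem 3.5, the noise $\epsilon$ is standard normal. The Lasso [Tib96] is
$$\hat\beta\in\operatorname*{arg\,min}_{\beta\in\mathbb R^p}\left\{\|Y-X\beta\|_2^2+\lambda\|\beta\|_1\right\}.$$
On the set $\mathcal T:=\{2\sigma\|X^T\epsilon\|_\infty\le\lambda\}$, it satisfies the slow rate bound (see [HL13, Section 2])
$$\|X(\hat\beta-\beta_0)\|_2^2\le2\lambda\|\beta_0\|_1.\tag{1}$$
We denote by $\lambda_\kappa^*$ the smallest $\lambda$ with $\mathbb P(\mathcal T)\ge1-\kappa$. The correlation function provides an upper bound $\lambda_\kappa$ for this value.

Let $H$ be the metric entropy of the symmetric convex hull of the vectors $X^{(j)}/\sqrt n$. For fixed $\kappa$, Dudley's inequality and our main result give, respectively,
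$$\lambda_\kappa^*\lesssim\sigma\sqrt n\int_0^1\sqrt{H(\delta)}\,d\delta,\qquad\lambda_\kappa\lesssim\sigma\sqrt n\,\sqrt{\log(2r)+\int_0^1H(\delta)\,d\delta}.$$
For the correlation function, the square root thus moves outside the integral. We prove matching lower bounds. In particular, the two measures separate once the entropy grows like a power of $1/\delta$ larger than one.

The paper is organized as follows. We first recall the definitions and the known bounds. We then solve an example exactly, state the general results, and end with a discussion. The proofs are in the Appendix.

## 2 Known Bounds for the Correlation Function

We write $\|\cdot\|$ for the Euclidean norm, $B$ for its unit ball, and $N(S,S')$ for the least number of translates of $S'$ that cover $S$. With $\operatorname{sconv}$ denoting the symmetric convex hull, we set
$$a_j:=X^{(j)}/\sqrt n,\qquad D:=\operatorname{sconv}\{a_1,\dots,a_p\},\qquad H(\delta):=\log N(D,\delta B).$$
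Note that $H(\delta)\ge\log(1/\delta)$, and that $H(\delta)=0$ for $\delta\ge1$. The letters $c,C$ denote positive universal constants that may change from line to line. Subscripts indicate dependence on a parameter.

In [vdGL13, HL13], a design is *highly correlated* if, for some $A>0$ and $0<\alpha<1$,
$$\log\big(1+N(D,\delta B)\big)\le(A/\delta)^{2\alpha},\qquad0<\delta\le1.\tag{2}$$
The *correlation function* $K(x)$, $x\ge0$, is the least number of unit vectors $\theta_1,\dots,\theta_L$ such that
$$D\subset(1+x)\operatorname{sconv}\{\theta_1,\dots,\theta_L\}.$$
Throughout, $v:=\sqrt{x^2+2x}$, so that $(1+x)^2=1+v^2$. The *correlation factors* are
$$K_\kappa:=\inf_{x\ge0}(1+x)\sqrt{\frac{\log(2K(x)/\kappa)}{\log(2p/\kappa)}},\qquad F:=\inf_{x\ge0}(1+x)\sqrt{\frac{\log(1+K(x))}{\log(1+p)}}.$$
It is proved in [HL13] that, for $0<\kappa<1$,
$$\lambda_\kappa^*\le\lambda_\kappa:=2\sigma K_\kappa\sqrt{2n\log(2p/\kappa)}.$$

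Clearly, $r\le K(x)\le p$. Further bounds are given in [HL13] for designs of low rank, with sparse columns, or with nearly equal columns. The subsequent work [DHL17] turns to a different, computable measure of correlation.

Related quantities appear in other fields. The results on polytope approximation in [Bar14, NNR17] bound $K(x)$ in terms of $r$ and $x$ alone. Gandikota et al. [GKMM19] use enclosing polytopes as unbiased quantizers. They show that enclosing the whole unit ball within radius $R\ge2$ takes $\Theta(n/R^2)$ bits, up to an additive $O(\log n)$. None of these bounds improves when the entropy of $D$ is small.

Closest to our method is the work of Hardt and Talwar [HT10] on differential privacy, see also [BDKT12]. They add noise shaped like a convex body, and they split the body recursively along the eigenspaces of its covariance matrix. We borrow both ideas. Their general bounds lose powers of the logarithm of the dimension. We avoid such losses by quantizing all blocks jointly and then randomizing only one block at a time.

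## 3 The Correlation Function and Metric Entropy

We first compute the correlation function of a random design asymptotically. We then turn to general designs and to the consequences for the tuning parameter.

### 3.1 The Correlation Function of Clustered Designs

The following design is taken from [HL13]. Fix $X^{(1)}$ of norm $\sqrt n$ and $\nu=\nu_n>0$. The other columns are the normalized versions of $X^{(1)}+\nu Z_j$, $2\le j\le p$, with independent standard normal vectors $Z_j$.

**Theorem 3.1.** *Suppose that $\log p/\log n\to w\in[1,\infty)$ and $\nu\sqrt{n/(2\log n)}\to t\in[0,\infty]$ as $n\to\infty$. Then, for fixed $x>0$ and $\kappa$, we have in probability*
$$\frac{\log K(x)}{\log n}\to\min\Big\{w,\,1+\frac{t^2}{v^2}\Big\}\qquad\text{and}\qquad K_\kappa,\,F\to\min\Big\{1,\frac{1+t}{\sqrt w}\Big\}.$$

**First Conclusions.** The limit $1/\sqrt w$ is stated in [HL13] for $\nu\le1/(\sqrt8\,n)$. For $w>1$, we find that it holds precisely when $\nu=o(\sqrt{\log n/n})$.

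In contrast, a union bound in the directions orthogonal to $X^{(1)}$ shows that $\lambda_\kappa^*$ is at most $\nu/\sqrt{1+\nu^2}+o(1)$ times the universal value $2\sigma\sqrt{2n\log(2p/\kappa)}$. For $\sqrt{\log n/n}\ll\nu\ll1$, this ratio tends to zero while $K_\kappa\to1$. The correlation factors can therefore miss very strong correlations.

### 3.2 Entropy Bounds

#### 3.2.1 Arbitrary Designs

The main step is to write the columns as means of random vectors whose laws are dominated by one common law.

**Lemma 3.1.** *There is a universal constant $C_0$ with the following property. If $u>0$ and $q\ge1$ satisfy $qu\ge C_0\int_0^uH(\delta)\,d\delta$, then there are random vectors $V,V_1,\dots,V_p$ in the column space of $X$ such that $\mathbb E\|V\|^2\le(1+u)^2$ and, for all $j$,*
$$\mathbb EV_j=a_j,\qquad\mathbb E\|V_j\|^2\le1+u^2,\qquad\mathbb P(V_j\in\cdot)\le e^{Cq}\,\mathbb P(V\in\cdot).$$

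Discretizing the law of $V$ yields our main result.

**Theorem 3.2.** *For every design and every $x>0$,*
$$r\le K(x)\le Cr\exp\Big(\frac Cv\int_0^vH(\delta)\,d\delta\Big).$$

The number of variables does not appear, and the rank enters only through the unavoidable linear factor. To pass to the tuning parameter, we show that a single value of $K$ determines it up to constants.

**Lemma 3.2.** *For every design and $0<\kappa<1$,*
$$\tfrac83\,\sigma^2n\log(2K(1)/\kappa)\le\lambda_\kappa^2\le32\,\sigma^2n\log(2K(1)/\kappa).$$

Theorem 3.2 and Lemma 3.2 combine to the bound announced in the introduction.

**Corollary 3.1.** *For every design and $0<\kappa<1$,*
$$\lambda_\kappa^2\le C\sigma^2n\Big(\log(2r/\kappa)+\int_0^1H(\delta)\,d\delta\Big).$$

#### 3.2.2 Highly Correlated Designs

Theorem 3.2 has the right order on the classes (2), jointly in $n$, $A$ and $x$.

**Theorem 3.3.** *For each $0<\alpha<1$, there is an $A_\alpha$ such that the following holds. Let $A\ge A_\alpha$, $0<x\le1$ and $n\ge(A/v)^{2\alpha}$, and put*
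$$J:=\frac1v\int_0^v\min\{n,(A/\delta)^{2\alpha}\}\,d\delta.$$
*Then*
$$c_\alpha(\log n+J)\le\sup_X\log K(x)\le C(\log n+J),$$
*where the supremum is over all designs that have $n$ rows and satisfy (2).*

For $x=1$ and fixed $A$, the integral $J$ is of order $1$, $\log n$ or $n^{1-1/(2\alpha)}$ according as $\alpha<1/2$, $\alpha=1/2$ or $\alpha>1/2$. Lemma 3.2 therefore gives a phase transition.

**Corollary 3.2.** *Fix $\alpha$, $A\ge A_\alpha$ and $\kappa$. As $n\to\infty$, the supremum of $\lambda_\kappa/(\sigma\sqrt n)$ over the designs satisfying (2) is of order*
$$\sqrt{\log n}\quad\text{if }\alpha\le\tfrac12,\qquad\qquad n^{\frac12-\frac1{4\alpha}}\quad\text{if }\alpha>\tfrac12.$$

By Dudley's inequality, $\lambda_\kappa^*/(\sigma\sqrt n)$ is bounded on all of these classes. This answers our question. Up to the contribution of the rank, Assumption (2) guarantees a correlation factor of the correct size if and only if $\alpha\le1/2$.

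### 3.3 Consequences for the Tuning Parameter

**The Largest Possible Loss.** We now drop all assumptions on the entropy.

**Theorem 3.4.** *For every design and $0<\kappa\le1/2$,*
$$\lambda_\kappa\le C\min\big\{r^{1/4},\sqrt{\log(2p)}\big\}\,\lambda_\kappa^*.$$
*Conversely, for all $n,p\ge2$, there is an $n\times p$ design with*
$$\lambda_\kappa^*\le C\sigma\sqrt{n\log(2/\kappa)}\qquad\text{and}\qquad\lambda_\kappa\ge c\,\sigma\sqrt n\,\min\big\{n^{1/4},\sqrt{\log(2p)}\big\}.$$

**Remark 3.1.** The loss affects the prediction error itself, and not only the bound (1). For fixed $\kappa\le1/2$ and large $n$, there are a design and a $\beta_0$ with one nonzero entry for which the following holds with probability at least $1-\kappa$. The error $\|X(\hat\beta-\beta_0)\|^2$ is at most $C_\kappa\sigma^2$ for $\lambda=\lambda_\kappa^*$, and at least $c\sigma^2\sqrt n$ for $\lambda=\lambda_\kappa$.

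**Heavy-Tailed Noise.** Lemma 3.1 does not involve the noise. It therefore also controls $\mathcal T$ without normality or independence.

**Theorem 3.5.** *Let $q\ge2$, and let $\epsilon$ be any random vector with $\mathbb E|\langle\epsilon,z\rangle|^q\le1$ for all unit vectors $z$. Then*
$$\Big(\mathbb E\max_j|\langle\epsilon,a_j\rangle|^q\Big)^{1/q}\le\Lambda:=C\Big(1+\frac1q\int_0^1H(\delta)\,d\delta\Big).$$
*In particular, (1) holds with probability at least $1-\kappa$ if $\lambda\ge2\sigma\sqrt n\,\kappa^{-1/q}\Lambda$.*

Under this moment assumption, the union bound gives $p^{1/q}$, and the dimensional bound of [LN20] gives $C\sqrt{1+r/q}$. Chaining over $D$ gives $C\int_0^1e^{H(\delta)/q}\,d\delta$, see [LT91, Chapter 11]. Theorem 3.5 replaces $e^{H/q}$ by $1+H/q$. Under (2) with $\alpha<1/2$, a tuning parameter of order $\sigma\sqrt n$ thus suffices for any centered, uncorrelated noise of unit variance, whatever $p$ is.

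## 4 Discussion

The worst-case size of the correlation function is governed by the integral of the entropy. For Gaussian noise, the resulting tuning parameter can therefore be conservative by a polynomial factor. The cause is the requirement that all enclosing vectors have the same length: if their lengths may vary, a union bound is sharp up to constants by Talagrand's theorem [Tal87]. On the other hand, the same entropy integral gives a valid tuning parameter under very weak assumptions on the noise.

Apart from Theorem 3.1 and Lemma 3.2, our results involve unspecified constants, so they describe rates and are not numerical tuning rules. We also do not know whether Theorem 3.5 is sharp for every $q$.

## Appendix

We use the following known results.

**(F1)** *Slicing theorem* [KL24, Eq. (6)]. If a log-concave probability density on $\mathbb R^k$ has covariance matrix $\Sigma$ and is supported in $S$, then $(\det\Sigma)^{1/(2k)}\le C\operatorname{vol}(S)^{1/k}$. This form uses that the differential entropy is at most $\log\operatorname{vol}(S)$.

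**(F2)** *Regular ellipsoids* [Pis89, Chapter 7]. For each symmetric convex body $G\subset\mathbb R^m$, there is a centered ellipsoid $\mathcal E$ such that $\log N(G,t\mathcal E)$ and $\log N(\mathcal E,tG)$ are at most $Cmt^{-3/2}$ for all $t\ge1$.

**(F3)** *Nets for half-spaces* [HW87, BEHW89]. For each probability measure on the unit sphere of $\mathbb R^m$ and $0<\eta\le1/2$, some set of at most $Cm\eta^{-1}\log(1/\eta)$ unit vectors meets every open half-space of measure at least $\eta$. This theorem is applied to polytope approximation in [Nas19].

**(F4)** *Gaussian maxima* [LT91, Chapter 3]. Let $\epsilon$ be standard normal, $\|y_j\|\le s$ for $j\le p$, and $\omega:=\mathbb E\max_j|\langle\epsilon,y_j\rangle|$. Then $\omega\le s\sqrt{2\log(2p)}$ and $\log N(\operatorname{sconv}\{y_j\},\delta B)\le C\omega^2/\delta^2$. The maximum has variance at most $s^2$ and exceeds $\omega+s\sqrt{2t}$ with probability at most $e^{-t}$.

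**(F5)** *Projections* [HKZ12]. Let $\xi$ have independent standard normal coordinates or independent random signs. Its projection onto a fixed subspace of dimension at most $m$ has norm larger than $\sqrt m+\sqrt{2t}$ with probability at most $e^{-t}$.

We also use the volume bound $N(G,\delta B)\le\operatorname{vol}(G+\frac\delta2B)/\operatorname{vol}(\frac\delta2B)$. It gives $H(\delta)\le H(\delta_0)+r\log(3\delta_0/\delta)$ for $\delta\le\delta_0$, and hence
$$\int_0^{\delta_0}H(\delta)\,d\delta\le\delta_0\big(H(\delta_0)+3r\big).\tag{3}$$

Finally, we recall Maurey's sampling argument [Pis81]. If $K(x)\le L$, there are unit vectors $\theta_1,\dots,\theta_L$ such that each $a_j$ is the mean of a random vector with values in $\{\pm(1+x)\theta_i\}$. The average $\bar V_j$ of $k$ independent copies satisfies
$$\mathbb E\bar V_j=a_j,\qquad\mathbb E\|\bar V_j-a_j\|^2=v^2/k.\tag{4}$$

Our lower bounds rest on the next proposition, which uses (4) in the spirit of [CP88].

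**Proposition 1.** *Let $\xi_1,\dots,\xi_p\in\mathbb R^{n-1}$ be independent vectors as in (F5), and let $L,k\in\mathbb N$. With probability at least $1-e^{-p}$, every design with $K(x)\le L$ and with columns $a_j=(z_j,y_j)\in\mathbb R\times\mathbb R^{n-1}$, $\|y_j\|\le s$, satisfies*
$$\frac1p\sum_{j=1}^p\langle\xi_j,y_j\rangle\le\sqrt{s^2+\frac{v^2}k}\left(\sqrt{\frac{nL}p}+\sqrt{2+2k\log\Big(e+\frac{2eL}k\Big)}\right).$$

*Proof.* Let $\mathcal M$ be the set of $L\times p$ matrices whose columns are averages of $k$ signed standard basis vectors. Then
$$|\mathcal M|\le\binom{2L+k-1}{k}^p\le(e+2eL/k)^{kp}.$$
For $M\in\mathcal M$, the matrices $\Theta M$ with $\Theta\in\mathbb R^{(n-1)\times L}$ form a linear space of dimension at most $nL$. By (F5) and a union bound, with probability at least $1-e^{-p}$, the projection of $\Xi:=(\xi_1,\dots,\xi_p)$ onto each of these spaces has Frobenius norm at most
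$$R:=\sqrt{nL}+\sqrt{2p+2\log|\mathcal M|}.$$

Fix such a $\Xi$ and a design as in the statement. Let $\bar Y$ be the matrix $(\bar V_1,\dots,\bar V_p)$ without its first row. It always lies in one of the above spaces. By (4), its mean is $(y_1,\dots,y_p)$ and $\mathbb E\|\bar Y\|_F^2\le p(s^2+v^2/k)$. Hence
$$\sum_j\langle\xi_j,y_j\rangle=\mathbb E\langle\Xi,\bar Y\rangle\le R\,\mathbb E\|\bar Y\|_F\le R\sqrt{p(s^2+v^2/k)}.\qquad\square$$

*Proof of Theorem 3.1.* We rotate so that $a_1$ is the first basis vector, and write $a_j=(z_j,y_j)$ and $Z_j=(\zeta_j,\xi_j)$. With probability tending to one, $|\zeta_j|\le\log n$ and $\|\xi_j\|^2=(1+o(1))n$ uniformly in $j\ge2$. On this event,
$$y_j=(1+o(1))\frac{s\,\xi_j}{\sqrt n},\qquad\text{where }s:=\frac\nu{\sqrt{1+\nu^2}}\text{ satisfies }\frac{s^2n}{2\log n}\to t^2.$$

We start with the lower bound. Almost surely, $K(x)\ge r=\min\{n,p\}=n^{1-o(1)}$. Now let $1<\gamma<\min\{w,1+t^2/v^2\}$. We apply Proposition 1 to the columns $2,\dots,p$ with $L=\lfloor n^\gamma\rfloor$ and $k=\lfloor n/\log^2n\rfloor$. Since $nL/p=o(k)$, the inequality $K(x)\le L$ would imply
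$$s^2n\le(2+o(1))(\gamma-1)(s^2k+v^2)\log n.$$
As $k\log n=o(n)$ and $t^2>(\gamma-1)v^2$, this is false for large $n$. Thus $K(x)>n^\gamma$ with probability tending to one.

For the upper bound, we have $K(x)\le p$, so we may assume $t<\infty$. Let $\gamma>1+t^2/v^2$ and $h:=\sqrt{2(\gamma-1)\log n/n}$. A coordinate of a uniform unit vector in $\mathbb R^{n-1}$ has density proportional to $(1-y^2)^{(n-4)/2}$, so it exceeds $h$ with probability $n^{1-\gamma+o(1)}$. By (F3), there is a set $\mathcal N$ of at most $n^{\gamma+o(1)}$ unit vectors with $hB\subset\operatorname{conv}\mathcal N$. Since $\max_j\|y_j\|/h\to t/\sqrt{\gamma-1}<v$, all columns eventually lie in
$$[-1,1]\times v\operatorname{conv}\mathcal N=\operatorname{conv}\{(\pm1,v\theta):\theta\in\mathcal N\}.$$
These vertices have norm $1+x$. Hence $K(x)\le n^{\gamma+o(1)}$, and the first limit follows.

For the correlation factors, note that
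$$\inf_{v>0}\,(1+v^2)\min\{w,1+t^2/v^2\}=\min\{w,(1+t)^2\}.$$
It remains to exchange the limit and the infimum. For $x\ge\sqrt w$, the rank bound gives $(1+x)^2\log K(x)\ge(w-o(1))\log n$. For $(i-1)\eta\le x\le i\eta$, monotonicity gives
$$(1+x)^2\log K(x)\ge(1+\eta)^{-2}(1+i\eta)^2\log K(i\eta).$$
We apply the first limit at the finitely many points $i\eta$, $i\ge1$, needed to cover $[0,\sqrt w]$, and then let $\eta\to0$. $\square$

To prove Lemma 3.1, we introduce a notion of encoding. A *$(q,u)$-code* for a set $S$ consists of random vectors $W$ and $W_y$, $y\in S$, such that
$$\mathbb EW_y=y,\qquad\mathbb P(W_y\in\cdot)\le e^q\,\mathbb P(W\in\cdot),\qquad\max\{\mathbb E\|W_y\|^2,\mathbb E\|W\|^2\}\le u^2.$$

**Proposition 2.**

*(i) If finitely many sets $S_i$ have $(q,u_i)$-codes with $u_i>0$, then their Minkowski sum has a $(q,\sum_iu_i)$-code.*

*(ii) Let $U$ be uniform on a symmetric convex body $G\subset\mathbb R^m$, and let $P$ be an orthogonal projection. Then $PG\cap\rho B$ has a $(q,u)$-code with $u=\rho+3mq^{-1}(\mathbb E\|PU\|^2)^{1/2}$.*

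*Proof.* (i) Let $I$ be an independent index that equals $i$ with probability $\pi_i:=u_i/\sum_lu_l$. For $y=\sum_iy_i$, set $W_y:=W^{(I)}_{y_I}/\pi_I$ and $W:=W^{(I)}/\pi_I$. Then $\mathbb EW_y=y$, and the domination holds conditionally on $I$. Both second moments are at most $\sum_iu_i^2/\pi_i=(\sum_iu_i)^2$.

(ii) We use the noise of [HT10]. Let $\Gamma$ be Gamma distributed with shape $m+1$ and scale $1$, independent of $U$. The vector $Z:=\Gamma U/q$ has density proportional to
$$\int_{q\|z\|_G}^\infty e^{-t}\,dt=e^{-q\|z\|_G},$$
where $\|\cdot\|_G$ is the norm with unit ball $G$. A shift by an element of $G$ changes this density by a factor of at most $e^q$. Hence $W:=PZ$ and $W_y:=y+PZ$ satisfy the domination for $y\in PG$. Finally, $Z$ is centered and $\mathbb E\Gamma^2=(m+1)(m+2)\le9m^2$. $\square$

**Proposition 3.** *Let $U$ be uniform on a symmetric convex body $G\subset\mathbb R^m$ with $N(G,bB)\le e^m$. There is an orthogonal projection $P$ of rank larger than $m/2$ such that*
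$$\mathbb E\|PU\|^2\le Cb^2\qquad\text{and}\qquad\log N(PG,CtbB)\le Cmt^{-3/2}\quad\text{for all }t\ge1.$$

*Proof.* Put $k:=\lceil m/4\rceil$, and let $B_k$ be the unit ball of $\mathbb R^k$. If $N(S,bB)\le e^{Cm}$, then every $k$-dimensional orthogonal projection $S'$ of $S$ satisfies
$$\operatorname{vol}(S')^{1/k}\le e^{4C}\,b\operatorname{vol}(B_k)^{1/k}.\tag{5}$$

Let $s_1^2\ge\dots\ge s_m^2$ be the eigenvalues of the covariance matrix of $U$. The marginal of $U$ on the span of the first $k$ eigenvectors is log-concave. By (F1), (5) and $\operatorname{vol}(B_k)^{1/k}\le C/\sqrt k$, we obtain $s_k\le Cb/\sqrt k$.

Next, let $\mathcal E$ be the ellipsoid of (F2), with semi-axes $\ell_1\ge\dots\ge\ell_m$. We have $N(\mathcal E,bB)\le N(\mathcal E,G)N(G,bB)\le e^{Cm}$. Applying (5) on the span of the $k$ longest axes gives $\ell_k\le Cb$.

Let $P$ project onto the vectors orthogonal to both the first $k-1$ eigenvectors and the $k-1$ longest axes. Its rank is at least $m-2(k-1)>m/2$. Moreover, $\mathbb E\|PU\|^2\le ms_k^2\le Cb^2$ and $P\mathcal E\subset\ell_kB$. The covering bound now follows from (F2). $\square$

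*Proof of Lemma 3.1.* We split the column space into blocks, group the columns into classes, and encode the differences within a class. We take $C_0\ge2$. No constant $C$ below depends on $C_0$.

For $t>0$, let $b(t):=\inf\{\delta>0:H(\delta)\le t\}$. This function is positive and nonincreasing, and $H(2b(t))\le t$. Since $\delta<b(t)$ implies $t<H(\delta)$, Fubini's theorem gives
$$\int_0^\infty\min\{b(t),u\}\,dt\le\int_0^uH(\delta)\,d\delta\le qu/C_0.\tag{6}$$
The left side is at least $q\min\{b(q),u\}$, so $b(q)\le u/C_0$.

*Blocks.* Let $E_1$ be the column space. Given $E_i$, let $m_i$ be its dimension and $G_i$ the projection of $D$ onto it. If $m_i>q$, we apply Proposition 3 to $G_i$ with $b_i:=2b(m_i)$ and obtain a projection $P_i$. We let $E_{i+1}$ be the orthogonal complement of its range in $E_i$, so that $m_{i+1}<m_i/2$.

After $l\ge0$ steps, we reach $m_{l+1}\le q$. Let $P_0$ project onto $E_{l+1}$. Then $P_0+\dots+P_l$ is the identity on $E_1$. The intervals $(m_i/2,m_i]$, $1\le i\le l$, are disjoint, and $b(m_i)\le b(q)\le u$. Therefore, (6) yields
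$$\sum_{i=1}^lm_ib_i\le4qu/C_0.\tag{7}$$

*Classes.* Put $\rho_0:=2b(q)$ and $\rho_i:=Cm_ib_i/q$ for $i\ge1$. Then $\log N(P_0D,\rho_0B)\le q$. Proposition 3 with $t=m_i/q$ gives
$$\sum_{i=1}^l\log N(P_iD,\rho_iB)\le Cq\sum_{i=1}^l(q/m_i)^{1/2}\le Cq.$$
We can thus partition the columns into at most $e^{Cq}$ classes such that $\|P_i(a_j-a_{j'})\|\le2\rho_i$ for all $i$ within each class. We choose one column from each class and denote by $\tilde a_j$ the representative of $a_j$. Then
$$y_j:=a_j-\tilde a_j\in S_0+\dots+S_l,\qquad S_i:=P_i(2D)\cap2\rho_iB.$$

*Encoding.* For $i\ge1$, Proposition 2(ii) with $G=2G_i$ and Proposition 3 give a $(q,Cm_ib_i/q)$-code for $S_i$. The set $S_0$ lies in a ball of radius $2\rho_0$ and dimension at most $q$. Taking this ball for $G$ gives a $(q,8\rho_0)$-code (trivially so in dimension zero). By Proposition 2(i), (7) and $b(q)\le u/C_0$, the sum $S_0+\dots+S_l$ has a $(q,Cu/C_0)$-code. We fix $C_0$ so large that it is a $(q,u)$-code.

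Finally, set $V_j:=\tilde a_j+W_{y_j}$ and $V:=\tilde a+W$, where $\tilde a$ is an independent, uniformly chosen representative. Then $\mathbb EV_j=a_j$ and
$$\mathbb E\|V_j\|^2=1+\mathbb E\|W_{y_j}-y_j\|^2\le1+u^2.$$
Also, $\mathbb E\|V\|^2\le(1+u)^2$. The law of $V_j$ is dominated by that of $V$ with factor $e^q$ times the number of classes. $\square$

*Proof of Theorem 3.2.* The lower bound holds because the span of the enclosing vectors contains the column space. For the upper bound, we work in the column space and apply Lemma 3.1 with
$$u:=v/2,\qquad q:=1+\frac{2C_0}v\int_0^vH(\delta)\,d\delta.$$
Let $M:=e^{Cq}$ be the domination factor, and define $\eta$ by
$$\sqrt\eta:=\frac{v^2}{4M(1+v^2)}.$$
Let $\mathcal N$ consist of an orthonormal eigenbasis of $\mathbb EVV^T$ and of the set given by (F3) for the law of $V/\|V\|$. Here and below, $0/\|0\|$ is a fixed unit vector.

Fix a vector $z$, and put
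$$h:=\max_{\theta\in\mathcal N}|\langle z,\theta\rangle|,\qquad O:=\{y:\langle z,y\rangle>h\|y\|\}.$$
The half-space $\{\langle z,\cdot\rangle>h\}$ misses $\mathcal N$, so $\mathbb P(V\in O)\le\eta$. Expanding $z$ in the eigenbasis gives $\mathbb E\langle z,V\rangle^2\le h^2\,\mathbb E\|V\|^2$. By domination and the Cauchy–Schwarz inequality,
$$\begin{aligned}\langle z,a_j\rangle&\le h\,\mathbb E\|V_j\|+M\,\mathbb E\big[\langle z,V\rangle\mathbf 1_{\{V\in O\}}\big]\\&\le h\Big(\sqrt{1+v^2/4}+M\sqrt\eta\,(1+v/2)\Big)\\&\le h\Big(\sqrt{1+v^2/4}+\frac{3v^2}{8\sqrt{1+v^2}}\Big)\le h\sqrt{1+v^2}.\end{aligned}$$
As $z$ is arbitrary, the separation theorem shows that $a_j\in(1+x)\operatorname{sconv}\mathcal N$. Hence
$$K(x)\le Cr\eta^{-2}\le CrM^4(1+v^{-2})^4.$$
The proof is complete because $\log(1+v^{-2})\le\log2+2H(v)\le3q$. $\square$

*Proof of Lemma 3.2.* By definition, $\lambda_\kappa^2=8\sigma^2n\inf_x(1+x)^2\log(2K(x)/\kappa)$. The choice $x=1$ gives the upper bound.

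For the lower bound, fix $x$ and use (4) with $k=\lceil(1+x)^2\rceil\le2(1+x)^2$. The vectors $\bar V_j$ take values in one set of at most $(2K(x))^k$ points. Let $\mathcal N$ be the set of their directions. Since $\mathbb E\|\bar V_j\|\le\sqrt2$, we have $a_j=\mathbb E\bar V_j\in2\operatorname{sconv}\mathcal N$. Therefore $K(1)\le(2K(x))^k$, and
$$\log(2K(1)/\kappa)\le3(1+x)^2\log(2K(x)/\kappa).\qquad\square$$

The remaining lower bounds use two types of designs. A *thin design* has the unit columns $e_1$ and $\sqrt{1-\eta^2}\,e_1+\eta e_l$, $2\le l\le\min\{n,p\}$, repeated if necessary. Here, the $e_l$ are the standard basis vectors and $\eta>0$ is small. Its rank is $\min\{n,p\}$, and $D\subset[-e_1,e_1]+\eta B$. A *sign design* with weights $\tau_1,\dots,\tau_{n-1}\ge0$ has the unit columns
$$a_j=\big(\sqrt{1-s^2},\ \operatorname{diag}(\tau)\,\xi_j\big),\qquad s^2:=\sum_l\tau_l^2,\quad\xi_j\in\{\pm1\}^{n-1}.$$

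**Proposition 4.** *If $x>0$ and $s\le\min\{1,v\}$, the signs can be chosen such that*
$$\log K(x)\ge\min\Big\{\log\frac pn,\ \frac{(\sum_l\tau_l)^2}{8v^2}-4\Big\}.$$

*Proof.* We may assume that the right side is positive. Let $L$ be the largest integer whose logarithm is strictly smaller than it. We choose signs in the event of Proposition 1 for this $L$ and $k=1$. If $K(x)\le L$, then, as $nL\le p$,
$$\sum_l\tau_l\le\sqrt2\,v\Big(1+\sqrt{2+2\log(3eL)}\Big).$$
Squaring gives $(\sum_l\tau_l)^2\le v^2(32+8\log L)$, which contradicts the choice of $L$. $\square$

*Proof of Theorem 3.3.* We take $A_\alpha\ge2$. Then $A>v$, so that $n\ge2$ and $J\ge1$. Put $g:=1/(2\alpha)>1/2$ and $\delta_0:=An^{-g}\le v$. Under (2), we have $H(\delta_0)\le n$, and (3) gives $\int_0^vH(\delta)\,d\delta\le4vJ$. The upper bound follows from Theorem 3.2.

For the lower bound, consider first a thin design with $p=n$. For $\delta\le1$, it satisfies
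$$H(\delta)\le\log(3/\delta)+n\log(1+4\eta/\delta)\le\log(3/\delta)+\frac n\alpha(4\eta/\delta)^\alpha.$$
The left side of (2) is at most $1+H(\delta)$. Hence (2) holds if $A_\alpha$ is large and $\eta$ is small in terms of $n$ and $\alpha$. The supremum is therefore at least $\log n$.

Next, let $f(t):=\min\{v,At^{-g}\}$. By Fubini's theorem, $\int_0^nf(t)\,dt=vJ$. Since $f$ is nonincreasing and constant on $(0,1]$,
$$vJ/2\le\sum_{l=1}^{n-1}f(l)\le vJ.$$
Consider the sign design with $p:=\lceil e^J\rceil$ and $\tau_l:=c_0f(l)/\sqrt J$, where $c_0\le1/2$ will depend only on $\alpha$. Then $s\le c_0v\le\min\{1,v\}$, and Proposition 4 gives
$$\log K(x)\ge c_0^2J/32-4-\log n.$$
Together with the bound $\log n$, this proves the theorem once we verify (2) for the sign design.

Let $D':=\operatorname{sconv}\{\operatorname{diag}(\tau)\xi_j\}$, and note that $\log(2p)\le3J$. We fix $k\in\mathbb N$ and split the coordinates at $k$, padding with zeros if $k\ge n$.

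On the first $k$ coordinates, the symmetric convex hull of the vectors $\xi_j/\sqrt J$ is covered by $e^{Ck}$ unit balls, by (F4). The map $\operatorname{diag}(c_0f(l))$ sends the unit ball into the ellipsoid with semi-axes $c_0Al^{-g}$, $l\le k$. By the volume bound, this ellipsoid is covered by $\prod_{l\le k}3(k/l)^g\le(3e^g)^k$ balls of radius $c_0Ak^{-g}$.

On the other coordinates, the vectors $\operatorname{diag}(\tau)\xi_j$ have squared norm at most $c_0^2A^2k^{1-2g}/((2g-1)J)$. By (F4), their symmetric convex hull is covered by $e^{C_\alpha k}$ balls of the same radius.

Altogether, $\log N(D',2c_0Ak^{-g}B)\le C_\alpha k$, with $C_\alpha$ independent of $c_0$. We take $k=\lceil(4c_0A/\delta)^{2\alpha}\rceil$ and use $D\subset[-1,1]\times D'$ to find
$$1+H(\delta)\le1+\log(3/\delta)+C_\alpha+C_\alpha(4c_0A/\delta)^{2\alpha},\qquad0<\delta\le1.$$
For small $c_0$, the last term is at most $\frac12(A/\delta)^{2\alpha}$. For large $A_\alpha$, so is the sum of the other terms. $\square$

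*Proof of Theorem 3.4.* Let $\omega$ be the mean and $\ell$ the $(1-\kappa)$-quantile of $\max_j|\langle\epsilon,a_j\rangle|$, so that $\lambda_\kappa^*=2\sigma\sqrt n\,\ell$. A single column shows that $\ell\ge c\sqrt{\log(2/\kappa)}$. Moreover, $\ell$ is at least the median, which is at least $\omega-1$ by the variance bound in (F4). Thus $\omega\le C\ell$.

By (F4), $H(\delta)\le C\omega^2/\delta^2$. Using (3) with $\delta_0=\omega/\sqrt r$, we obtain $\int_0^1H(\delta)\,d\delta\le C\omega\sqrt r$. Corollary 3.1 then gives $\lambda_\kappa^2\le C\sigma^2n\sqrt r\,\ell^2$. In addition, $K_\kappa\le1$ gives $\lambda_\kappa^2\le C\sigma^2n\log(2p)\,\ell^2$. This proves the first assertion.

For the converse, put $m:=\min\{\sqrt n,\log(2p)\}>1$. By (F4), $\ell\le\omega+\sqrt{2\log(1/\kappa)}$. In view of Lemma 3.2, it suffices to find a design with $\omega\le4$ and $\log K(1)\ge cm$.

A thin design with small $\eta$ has $\omega\le2$ and $K(1)\ge\min\{n,p\}$. This settles the case $p\le n$. For $p>n$, we also consider the sign design with $p':=\min\{p,\lceil e^m\rceil\}$ columns and $\tau_l:=((n-1)m)^{-1/2}$, repeating columns to reach $p$. Since $m\le\log(2p')\le3m$, (F4) gives $\omega\le1+\sqrt6$, and Proposition 4 gives
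$$\log K(1)\ge m/48-4-\log n.$$
The larger of this bound and $\log n$ is at least $cm$. $\square$

*Proof of Remark 3.1.* The previous proof provides unit columns in $\mathbb R^{n-1}$ with $\omega\le4$ and $\log K(1)\ge c\sqrt n$. We embed them in $\mathbb R^{n-1}\times\{0\}$ and add the unit column $e_n$. This increases $\omega$ by at most one. It does not decrease $K(1)$, as one sees by projecting the enclosing vectors. Hence $\lambda_\kappa^*\le C_\kappa\sigma\sqrt n$ and $\lambda_\kappa\ge c\sigma n^{3/4}$.

Let $\beta_0$ equal $\lambda_\kappa/n$ on the new column and zero elsewhere. Suppose that $2\sigma\|X^T\epsilon\|_\infty\le\lambda_\kappa^*\le\lambda\le\lambda_\kappa$. By orthogonality, the Lasso splits into two problems. The fit on the old columns vanishes, and the new coefficient is soft-thresholded at $\lambda/(2n)$. Thus
$$\|X(\hat\beta-\beta_0)\|^2=\frac{(\lambda-2\sigma\sqrt n\,\epsilon_n)^2}{4n},\qquad|2\sigma\sqrt n\,\epsilon_n|\le\lambda_\kappa^*.$$
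The choices $\lambda=\lambda_\kappa^*$ and $\lambda=\lambda_\kappa$ give the claim. $\square$

*Proof of Theorem 3.5.* Since $H$ vanishes on $[1,\infty)$, Lemma 3.1 applies with the given $q$ and $u:=1+C_0q^{-1}\int_0^1H(\delta)\,d\delta$. For a fixed vector $z$, Hölder's inequality, $q\ge2$ and the domination give
$$|\langle z,a_j\rangle|\le(\mathbb E\|V_j\|^2)^{1/2}\Big(\mathbb E\Big|\Big\langle z,\frac{V_j}{\|V_j\|}\Big\rangle\Big|^q\Big)^{1/q}\le e^C\sqrt{1+u^2}\,\Big(\mathbb E\Big|\Big\langle z,\frac V{\|V\|}\Big\rangle\Big|^q\Big)^{1/q}.$$
The right side does not depend on $j$. We take $z=\epsilon$ independent of $V$, raise to the power $q$, and integrate. By Fubini's theorem and the moment assumption, $\mathbb E|\langle\epsilon,V/\|V\|\rangle|^q\le1$. This proves the first assertion, and Markov's inequality gives the second. $\square$

## References

[Bar14] A. Barvinok. Thrifty approximations of convex bodies by polytopes. *Int. Math. Res. Not.*, 2014.

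[BDKT12] A. Bhaskara, D. Dadush, R. Krishnaswamy, and K. Talwar. Unconditional differentially private mechanisms for linear queries. *STOC*, 2012.

[BEHW89] A. Blumer, A. Ehrenfeucht, D. Haussler, and M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *J. ACM* 36, 1989.

[CP88] B. Carl and A. Pajor. Gelfand numbers of operators with values in a Hilbert space. *Invent. Math.* 94, 1988.

[DHL17] A. Dalalyan, M. Hebiri, and J. Lederer. On the prediction performance of the Lasso. *Bernoulli* 23, 2017.

[GKMM19] V. Gandikota, D. Kane, R. K. Maity, and A. Mazumdar. vqSGD: Vector quantized stochastic gradient descent. arXiv:1911.07971.

[HKZ12] D. Hsu, S. Kakade, and T. Zhang. A tail inequality for quadratic forms of subgaussian random vectors. *Electron. Commun. Probab.* 17, 2012.

[HL13] M. Hebiri and J. Lederer. How correlations influence Lasso prediction. *IEEE Trans. Inform. Theory* 59, 2013. arXiv:1204.1605.

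[HT10] M. Hardt and K. Talwar. On the geometry of differential privacy. *STOC*, 2010.

[HW87] D. Haussler and E. Welzl. ε-nets and simplex range queries. *Discrete Comput. Geom.* 2, 1987.

[KL24] B. Klartag and J. Lehec. Affirmative resolution of Bourgain's slicing problem using Guan's bound. arXiv:2412.15044.

[LN20] R. Latała and P. Nayar. Hadamard products and bounds on moments of random vectors. *Adv. Math.* 375, 2020.

[LT91] M. Ledoux and M. Talagrand. *Probability in Banach Spaces.* Springer, 1991.

[Nas19] M. Naszódi. Approximating a convex body by a polytope using the epsilon-net theorem. *Discrete Comput. Geom.* 61, 2019.

[NNR17] M. Naszódi, F. Nazarov, and D. Ryabogin. Fine approximation of convex bodies by polytopes. arXiv:1705.01867.

[Pis81] G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1980–81.

[Pis89] G. Pisier. *The Volume of Convex Bodies and Banach Space Geometry.* Cambridge University Press, 1989.

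[Tal87] M. Talagrand. Regularity of Gaussian processes. *Acta Math.* 159, 1987.

[Tib96] R. Tibshirani. Regression shrinkage and selection via the lasso. *J. Roy. Statist. Soc. Ser. B* 58, 1996.

[vdGL13] S. van de Geer and J. Lederer. The Lasso, correlated design, and improved oracle inequalities. *IMS Collections* 9, 2013.
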